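# The Neural Covariance SDE for Arbitrarily Many Inputs: Sharp Rates for Shaped ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nica and Roy proved that the covariance matrix of a shaped network, with depth proportional to its width $n$, converges in law to the Neural Covariance SDE. Their theorem concerns a fixed dataset and gives no rate. For shaped ReLU-like activations, we prove that the convergence is uniform over all datasets, with no restriction on the number of inputs, their dimension, or the conditioning of their Gram matrix. The worst-case Wasserstein error of the output, per input, is of exact order $(\log n)^{-5/4}$. For $m$ inputs we also obtain the rate $m/\sqrt n$ along the whole covariance path, and we show that this power of $n$ is optimal.

## 1 Introduction

When the depth $d$ of a random network is comparable to its width $n$, the covariance of its last layer stays random in the limit. For one input the limit is log-normal [2]. For several inputs, Li, Nica and Roy [1] combined this regime with activation shaping [3, 4] and obtained a matrix diffusion, the Neural Covariance SDE. Related limits are now known for transformers, residual networks and linear networks [5, 6, 7].

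These theorems fix the number of inputs $m$ before the network grows, whereas real datasets are usually much larger than the width. Recent work on the SDE with large $m$ sends $n\to\infty$ first and $m\to\infty$ afterwards [8, 9]. For Bayesian inference, simultaneous limits have been computed exactly in linear networks and perturbatively in nonlinear ones [10].

Quantitative approximation is much better understood when the target is a Gaussian process. For shallow networks, the bounds of [11, 12] are uniform in $m$ but deteriorate with the input dimension. Deep networks are treated in [13, 14]. When $d/n$ stays positive, however, the limit is not Gaussian. To our knowledge, no rate has been proved for the nonlinear covariance SDE with two or more inputs, and no approximation theorem for it allows the dataset to grow.

In this paper we determine the worst-case accuracy of the SDE over all datasets. A uniform bound is possible because depth compresses the data: after a small fraction of the layers, the features are close to a space whose dimension is much smaller than $n$.

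### 1.1 Contributions

For shaped ReLU-like activations, we improve [1, Theorem 3.2] as follows.

1. We couple the network to the SDE with error $O((\log n)^{-5/4})$, uniformly over all datasets (Theorem 3.1).
2. We prove a matching lower bound for the output. It holds for all well-separated datasets of equal-length inputs with $m\ge n^{3+\delta}$ and input dimension at most $n^2$ (Theorem 3.2).
3. We obtain polynomial rates for few inputs or small input dimension. For fixed $m$ the rate is $n^{-1/2}$, which cannot be improved in general (Proposition 3.3).
4. We bound the spectral tails of the features independently of the data (Proposition 2.2).

## 2 Shaped Networks and Their Features

| Notation | Description |
|---|---|
| $n,\ d$ | Width and depth |
| $x^1,\dots,x^m\in\mathbb R^{n_{\rm in}}$ | Inputs |
| $X_\ell,\ X_\ell^\alpha$ | Feature matrix at layer $\ell$, and its columns |
| $V^n_\ell,\ V_t$ | Covariance of the network and of the SDE |
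| $\Vert\cdot\Vert$ | Hilbert–Schmidt norm |
| $\tau_r(X)$ | Sum of the squared singular values of $X$ after the largest $r$ |

*Table 1: Notation.*

Fix $c_+,c_-\in\mathbb R$ and $T\ge1$. We assume throughout that $n/T\le d\le Tn$ and $n\ge n_0(c_\pm,T)$. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ depend only on $c_\pm$, $T$ and any moment order $p$ that appears.

The activation $\varphi_s$ has slopes $s_\pm=1+c_\pm/\sqrt n$ on the two half-lines, and its normalizing constant is $c=2/(s_+^2+s_-^2)$. We write
$$\sqrt c\,\varphi_s(x)=ax+b|x|,\qquad a^2+b^2=1,\qquad nb^2=c\theta,\qquad \theta=\tfrac14(c_+-c_-)^2 .$$
With $X_0=[x^1,\dots,x^m]/\sqrt{n_{\rm in}}$, the network of [1] with one output neuron is
$$X_{\ell+1}=\frac{aW_\ell X_\ell+b|W_\ell X_\ell|}{\sqrt n},\qquad V^n_\ell=X_\ell^\top X_\ell,\qquad z_{\rm out}=X_d^\top w\in\mathbb R^m. \tag{2.1}$$
All weights are independent standard Gaussians, and the absolute value of a matrix is taken entrywise.

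### 2.1 The Limit for a Fixed Dataset

**Theorem 2.1** ([1, Theorems 3.2 and 3.3]). *For fixed inputs, $V^n_{\lfloor tn\rfloor}$ converges in law in the Skorohod topology to a diffusion with $V_0=X_0^\top X_0$ and*
$$dV^{\alpha\beta}=\nu(\rho^{\alpha\beta})\sqrt{V^{\alpha\alpha}V^{\beta\beta}}\,dt+dM^{\alpha\beta},\qquad d\langle M^{\alpha\beta},M^{\gamma\delta}\rangle=(V^{\alpha\gamma}V^{\beta\delta}+V^{\alpha\delta}V^{\beta\gamma})\,dt .$$
*Here $M$ is a continuous local martingale, $\rho^{\alpha\beta}=V^{\alpha\beta}/\sqrt{V^{\alpha\alpha}V^{\beta\beta}}$, and $\nu(\rho)=\frac{2\theta}\pi(\sqrt{1-\rho^2}-\rho\arccos\rho)$. Each correlation converges to a solution of*
$$d\rho=\big[\nu(\rho)-\tfrac12\rho(1-\rho^2)\big]dt+(1-\rho^2)\,dB. \tag{2.2}$$

We write $V$ for this limit. The limiting output $Z$ has law $\mathcal N(0,V_{d/n})$ given $V$. Our upper bounds compare two finite widths directly, and use Theorem 2.1 only to identify the limit.

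### 2.2 Comparing Different Widths

A *family* $X$ is an $m$-tuple of vectors in a real Hilbert space, viewed as an operator on $\mathbb R^m$. We write $X\cong X'$ when the Gram matrices agree. The Bures distance $d_B(X,X')$ is the infimum of $\|X-X'\|$ over isometric embeddings of the two families into a common space. It is a metric on Gram matrices, and it equals the Wasserstein distance $\mathcal W_2$ between the centered Gaussians with those covariances [15]. It was used to align layers of different widths in [16].

For a standard Gaussian vector $g$, define the family of square integrable functions
$$\Psi(X)=\big(|\langle g,X^\alpha\rangle|\big)_{\alpha\le m}.$$
Even functions are orthogonal to linear ones. A layer therefore draws $n$ samples of a family isometric to $aX\oplus b\Psi(X)$.

### 2.3 Depth Compresses Every Dataset

**Proposition 2.2** (Spectral Tails). *Let $f(\lambda)=\min(\lambda^{-3/4},\lambda^{-9/8})$. For every dataset, every integer $r\ge2$, and $t=\ell/n\in(0,T]$,*
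$$\mathbb E\,\tau_r(X_\ell)\lesssim\Big(e^{-rt/2}+\frac{\log r}r\Big)\operatorname{tr}V_0, \tag{2.3}$$
$$\mathbb E\,\tau_r(\Psi(X_\ell))\lesssim(\log r)^{-3/2}f(t\log r)\operatorname{tr}V_0. \tag{2.4}$$

The proof is in Appendix C. Since $f$ is integrable, the time integral of (2.4) is $O((\log r)^{-5/2}\operatorname{tr}V_0)$. This will bound the squared cost of restricting the network to rank $r$.

## 3 Neural Covariance SDE: Uniform Convergence and Sharp Rates

### 3.1 The Upper Bound

**Theorem 3.1** (Uniform Covariance SDE). *For arbitrary $m$, $n_{\rm in}$ and inputs, put*
$$\varepsilon=\min\Big\{\frac m{\sqrt n},\ \ n^{-1/(2n_{\rm in}+2)},\ \ (\log n)^{-5/4}\Big\}.$$
*The network can be coupled to $(V,Z)$ so that*
$$\mathbb E\max_{\ell\le d}\|V^n_\ell-V_{\ell/n}\|\le C\varepsilon\operatorname{tr}V_0,$$
$$\mathbb E|z_{\rm out}-Z|^2=\mathbb E\,d_B(V^n_d,V_{d/n})^2\le C\varepsilon^2\operatorname{tr}V_0 .$$
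*The constant $C$ depends only on $c_\pm$ and $T$.*

If $|x^\alpha|^2=n_{\rm in}$ for all $\alpha$, then $\operatorname{tr}V_0=m$. The theorem then bounds the root mean square error, per matrix entry and per output, by a multiple of $\varepsilon$. The proof is in Appendix D.

### 3.2 Optimality

**Theorem 3.2** (Lower Bound, Many Inputs). *Let $c_+\ne c_-$ and $\delta>0$. Suppose that $m\ge n^{3+\delta}$, that $n_{\rm in}\le n^2$, and that the inputs have equal nonzero lengths and pairwise correlations in $[-\frac12,\frac12]$. Then for $n\ge n_0(c_\pm,T,\delta)$,*
$$\mathcal W_2(z_{\rm out},Z)\gtrsim(\log n)^{-5/4}\sqrt{\operatorname{tr}V_0}.$$

By Hoeffding's inequality, $n^4$ random sign vectors in dimension $\lceil C\log n\rceil$ satisfy these hypotheses with high probability. Hence, whenever $c_+\neq c_-$,
$$\sup_{\text{datasets}}\frac{\mathcal W_2(z_{\rm out},Z)}{\sqrt{\operatorname{tr}V_0}}\asymp(\log n)^{-5/4}.$$

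**Proposition 3.3** (Lower Bound, Two Inputs). *Suppose $c_+^2\ne c_-^2$, and fix two linearly independent inputs. There is $\kappa>0$ such that, for all large $n$, every coupling satisfies $\mathbb E\max_{\ell\le d}\|V^n_\ell-V_{\ell/n}\|\ge\kappa/\sqrt n$.*

The same order was observed numerically in [1], in Kolmogorov–Smirnov distance. Both lower bounds are proved in Appendix E.

## 4 Consequences, Discussion, and Future Directions

**Convergence as a Random Function.** Let $\mu$ be any probability measure on $\mathbb R^{n_{\rm in}}$ with $\int|x|^2d\mu\le n_{\rm in}$. By Lemma A.5, the network has mean square increments at most $|x-y|^2/n_{\rm in}$. The limiting field $Z(x)$ inherits this bound, so it has a measurable version.

The $\mathcal W_2$ distance between the two random functions in $L^2(\mu)$ is at most $C(\log n)^{-5/4}$, in every dimension. For finitely supported $\mu$, apply Theorem 3.1 to the inputs $\sqrt{\mu\{x\}}\,x$. For general $\mu$, approximate the identity map by simple functions and use the increment bound.

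**The Exponent $5/4$.** Informally, the obstruction arises in the first $n/\log n$ layers, while the inputs remain separated. There, the Hermite components of $|x|$ of degree above $\log n$ act as nearly independent noise on different inputs. They have mass $(\log n)^{-3/2}$ and act for time $(\log n)^{-1}$. A network with $O(n^3)$ weights cannot reproduce $n^{3+\delta}$ independent perturbations of this variance.

**Limitations.** We do not treat smooth activations, whose SDE can explode [1]. Our norms average over inputs, so they do not settle the exchange of limits for bulk spectra or posteriors when $dm/n$ is of order one [8, 9]. The optimal dependence on $m$ below $n^{3}$ also remains open.

## References

1. M. Li, M. Nica, D. Roy. The Neural Covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS 2022, arXiv:2206.02768.
2. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
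3. J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. 2021.
4. G. Zhang, A. Botev, J. Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. ICLR 2022.
5. L. Noci et al. The Shaped Transformer. arXiv:2306.17759.
6. M. Li, M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
7. F. Bassetti, L. Ladelli, P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. 2024.
8. B. Hanin, T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.
9. M. Li, J. de Dios Pont, M. Nica, D. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.
10. B. Hanin, A. Zlokapa. Bayesian interpolation with deep linear networks, *PNAS*, 2023; Bayesian inference with deep weakly nonlinear networks, 2024.
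11. R. Eldan, D. Mikulincer, T. Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. arXiv:2102.08668.
12. A. Klukowski. Rate of convergence of polynomial networks to Gaussian processes. arXiv:2111.03175.
13. A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*, 2024.
14. S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092.
15. R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.*, 2019.
16. F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. arXiv:2305.18512.
17. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
18. E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
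19. C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 1986.
20. C. Schwab, J. Zech. Deep learning in high dimension: neural network approximation of analytic functions in $L^2(\mathbb R^d,\gamma_d)$. arXiv:2111.07080.
21. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

## Appendix A. Background and Basic Estimates

By homogeneity we take $\|X_0\|=1$, and we discard zero inputs. Put $P_{j,\ell}=n^{-(\ell-j)/2}W_{\ell-1}\cdots W_j$. The letter $Q$ denotes an orthogonal projection on $\mathbb R^m$, and $Q^\perp=I-Q$.

We glue couplings along common marginals. A coupling of functions of the weights extends to the weights themselves, by sampling from conditional laws. When a coupling depends on the past, we take a measurable choice of optimal couplings for $d_B^2$ [17, Corollary 5.22].

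**Lemma A.1** (Bures Distance).

1. *$d_B^2$ is subadditive under direct sums. The maps $X\mapsto XQ$ and $X\mapsto\Psi(X)$ are 1-Lipschitz. For families of rank at most $R$, the infimum defining $d_B$ is attained in $\mathbb R^R$.*
2. *$\|X^\top X-X'^\top X'\|\le d_B(X,X')(\|X\|+\|X'\|)$. The ordered sequence of singular values is 1-Lipschitz into $\ell^2$.*
3. *If $P$ is linear on a subspace containing $X$, then $d_B(PX,X)\le\|(P^\top P-I)X\|$.*

*Proof.* The infimum is attained by an orthogonal alignment [15]. After alignment, the rest of parts 1 and 2 follows from $||u|-|v||\le|u-v|$, the triangle inequality and Mirsky's inequality. For part 3, use $PX\cong(P^\top P)^{1/2}X$ and $|\sqrt s-1|\le|s-1|$. ∎

**Lemma A.2** (Maximal Inequality). *Let $D_i,e_i\ge0$ be adapted, with $\mathbb E[D_{i+1}\mid\mathcal F_i]\le D_i+e_i$. Put $A=\mathbb ED_0+\sum_i\mathbb Ee_i$. Then $\mathbb ED_i\le A$ and $\|\max_i\sqrt{D_i}\|_{L^{3/2}}\lesssim\sqrt A$.*

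*Proof.* The first bound follows by summing. Optional stopping gives $\mathbb P(\max_iD_i\ge x)\le A/x$, and integrating this tail gives the second. ∎

**Lemma A.3** (Moments). *For integers $p\ge1$ and $\ell+j\le Tn$,*
$$\big\||X_\ell^\alpha|^2\big\|_{L^p}\lesssim|X_0^\alpha|^2,\qquad \mathbb E|X_\ell^\alpha|^{-2}\lesssim|X_0^\alpha|^{-2}, \tag{A.1}$$
$$\big\||X^\alpha_{\ell+j}-P_{\ell,\ell+j}X^\alpha_\ell|^2\big\|_{L^p}\lesssim(j/n)|X_0^\alpha|^2, \tag{A.2}$$
$$\Big\|\max_{i\le j}\|V^n_{\ell+i}-V^n_\ell\|\Big\|_{L^4}\lesssim\sqrt{j/n}. \tag{A.3}$$
*Also, $\max_{\ell\le Tn}\|X_\ell\|$ is bounded in every $L^p$.*

*Proof.* Consider $n$ i.i.d. nonnegative variables with mean $\mu$ and $L^p$ norm $\lesssim\mu$. Their average has $L^p$ norm at most $(1+C/n)\mu$, because only a fraction $O(1/n)$ of the terms in its $p$-th power have a repeated index. Apply this conditionally to $(a\langle g,v\rangle+b|\langle g,u\rangle|)^2$, whose mean is $a^2|v|^2+b^2|u|^2$.

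Taking $v=u=X_\ell^\alpha$ gives the first bound in (A.1). Doob's inequality for the martingale $\|X_\ell\|^2$ then gives the last claim. Taking $u=X^\alpha_{\ell+i}$ and $v=u-a^iP_{\ell,\ell+i}X^\alpha_\ell$, and inducting on $i$, gives (A.2) with an extra factor $a^j$ in front of $P$. This factor can be dropped because $1-a^j\lesssim j/n$.

The ratios $\xi=|X^\alpha_{\ell+1}|^2/|X^\alpha_\ell|^2$ are i.i.d., with mean one, $\|\xi-1\|_{L^4}\lesssim n^{-1/2}$ and $\xi\ge\chi_n^2/(2n)$. Hence $\mathbb E\xi^{-1}=1+\mathbb E[(\xi-1)^2/\xi]\le1+C/n$, which completes (A.1).

An increment of $V^{\alpha\beta}$ has conditional mean at most $2b^2|X_\ell^\alpha||X_\ell^\beta|$ in absolute value. Its centered part has $L^4$ norm $\lesssim|X_0^\alpha||X_0^\beta|/\sqrt n$. Burkholder's inequality in each entry, followed by Minkowski's inequality, gives (A.3). ∎

**Lemma A.4** (Sampling). *Let $F=(F^\alpha)$ be positively 1-homogeneous functions on $\mathbb R^k$ that span a space of dimension at most $q$, with $|F(g)|\le\kappa|g|$. Let $\widehat F$ be the matrix with rows $F(g_i)/\sqrt n$, for $n$ independent standard Gaussian vectors $g_i$. Then $\mathbb E\,d_B(\widehat F,F)^2\le q(k+2)\kappa^2/n$.*

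*Proof.* Let $(e_j)$ be an orthonormal basis of the span. Lemma A.1(3), applied to the sampling map, bounds the left side by
$$\frac1n\sum_{j,\alpha}\operatorname{Var}(e_jF^\alpha)\le\frac{\kappa^2}n\sum_j\mathbb E\,|g|^2e_j(g)^2 .$$
By homogeneity, each expectation equals $\mathbb E|g|^4/\mathbb E|g|^2=k+2$. ∎

A *$Q$-projected network* starts from $Y_0=Y_0Q$ and follows
$$Y_{\ell+1}=\big(aW_\ell Y_\ell+b|W_\ell Y_\ell|\,Q\big)/\sqrt n .$$
Thus $Y_\ell=Y_\ell Q$ for all $\ell$. Its Gram matrix is a Markov chain, and $Q=I$ recovers (2.1).

**Lemma A.5** (Stability). *If $Y,\widetilde Y$ are $Q$-projected networks with the same weights, then $\|Y_\ell-\widetilde Y_\ell\|^2$ is a supermartingale. In particular, so is $\|Y_\ell\|^2$. If $X$ follows (2.1) with these weights, then*
$$\mathbb E\big[\|X_{\ell+1}-Y_{\ell+1}\|^2\mid\mathcal F_\ell\big]\le\|X_\ell-Y_\ell\|^2+b^2\|\Psi(X_\ell)Q^\perp\|^2 .$$

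*Proof.* By orthogonality of even and odd functions, the left side equals
$$a^2\|X_\ell-Y_\ell\|^2+b^2\|(\Psi(X_\ell)-\Psi(Y_\ell))Q\|^2+b^2\|\Psi(X_\ell)Q^\perp\|^2 .$$
Now use that $\Psi$ is 1-Lipschitz. For two projected networks, the last term is absent. ∎

## Appendix B. Coupling Networks of Low Rank

**Lemma B.1** (Doubling the Width). *Let $\operatorname{rank}Q\le R\le\sqrt n$, $Y=YQ$ and $Y'=Y'Q$. Obtain $Y_+$ from $Y$ by one projected layer of width $n$. Obtain $Y'_+$ from $Y'$ by two projected layers of width $2n$. There is a coupling with*
$$\mathbb E\,d_B(Y_+,Y'_+)^2\le\Big(1+\frac Cn\Big)d_B(Y,Y')^2+\frac{CR^2}{n^2}\big(\|Y\|^2+\|Y'\|^2\big).$$

*Proof.* Normalize $\|Y\|^2+\|Y'\|^2=1$, and align both families optimally in $\mathbb R^R$. Let $a',b'$ be the coefficients at width $2n$. Then $a'^2=a+O(n^{-3/2})$, and both $|b|$ and $\sqrt2|b'|$ equal $\sqrt{\theta/n}+O(1/n)$.

Call the weights $W$ and $W_1,W_2$. Put
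$$P=\frac W{\sqrt n},\quad P_i=\frac{W_i}{\sqrt{2n}},\quad P'=P_2P_1,\quad F=|P_1Y'|Q,\quad Y_1'=a'P_1Y'+b'F .$$
Then $Y_+=aPY+U$ and $Y'_+=a'^2P'Y'+U'$, where
$$U=b|PY|Q,\qquad U'=b'\big(a'P_2F+|P_2Y_1'|Q\big).$$

*Step 1: the nonlinear parts.* Let $\Pi$ be the projection onto the range of $P$. We claim that
$$\mathbb EP^\top U=0,\qquad \mathbb E\|\Pi U\|^2\lesssim\frac{R^2}{n^2},\qquad \mathbb E\,d_B\Big(U,\sqrt{\tfrac\theta n}\,\Psi(Y)Q\Big)^2\lesssim\frac{R^2}{n^2}, \tag{B.1}$$
and that the same holds with primes.

By parity, $P^\top U$ is $b$ times an average of $n$ centered i.i.d. matrices, so $\mathbb E\|P^\top U\|^2\lesssim R/n^2$. Given $W_1$, the matrix $P'^\top U'$ is $b'$ times an average of $2n$ i.i.d. matrices with mean $a'P_1^\top F$. That mean is itself a centered average. Hence $P'^\top U'$ is centered and obeys the same bound.

The polar decomposition of $P$ gives
$$\|\Pi U\|\le\|P^\top U\|+\|P^\top P-I\|\,\|U\| .$$
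In both cases the last two factors have $L^4$ norms $O(R/\sqrt n)$ and $O(1/\sqrt n)$. This proves the second claim.

For $U$, the third claim follows from Lemma A.4. For $U'$, condition on $W_1$ and apply that lemma to $g\mapsto a'g^\top F+|g^\top Y_1'|Q$, with $k\le2R$ and $q\le R$. This family is isometric to $a'F\oplus\Psi(Y_1')Q$. The same lemma shows that $d_B(F,\Psi(Y')Q)$ and $d_B(Y'_1,Y')$ are $O(R/\sqrt n)$ in $L^2$. The direct sum is therefore within $O(R/\sqrt n)$ of $\Psi(Y')Q\oplus\Psi(Y')Q\cong\sqrt2\,\Psi(Y')Q$. Multiplying by $|b'|$ proves (B.1).

*Step 2: the linear parts.* We use Bartlett's decomposition, as [7] does for linear networks. It gives $P=O\Lambda$, where $O$ is an isometry and $\Lambda$ is upper triangular with independent entries. These are $\mathcal N(0,1/n)$ above the diagonal, and $\Lambda_{ii}=\chi_{n-i+1}/\sqrt n$.

By [18], a standardized sum of $k$ i.i.d. variables with finite fourth moment is within $O(k^{-1/2})$ of a standard Gaussian in $\mathcal W_2$. Since
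$$\chi_k-\sqrt k=\frac{\chi_k^2-k}{2\sqrt k}-\frac{(\chi_k-\sqrt k)^2}{2\sqrt k},$$
we can write $\Lambda=I+\Gamma/\sqrt n+\Delta$. Here $\Gamma$ is upper triangular with independent centered Gaussian entries, of variance $1$ above the diagonal and $1/2$ on it. The matrix $\Delta$ is diagonal, with $\mathbb E\|\Delta\|^2\lesssim R^3/n^2$.

Likewise $P'=O'\Lambda_2\Lambda_1$, with independent Bartlett factors of width $2n$. Choose $\Gamma=(\Gamma_1+\Gamma_2)/\sqrt2$. The matrix $\mathbb E(\Lambda_2-I)^\top(\Lambda_2-I)$ is diagonal with entries $O(R/n)$, and $\mathbb E\|\Lambda_1-I\|^2\lesssim R^2/n$. Thus $\mathbb E\|(\Lambda_2-I)(\Lambda_1-I)\|^2\lesssim R^3/n^2$, and so
$$\epsilon:=\frac1{2R}\,\mathbb E\|\Lambda-\Lambda_2\Lambda_1\|^2\lesssim\frac{R^2}{n^2}.$$

Now multiply $W$ and $W_1$ on the right by one independent Haar orthogonal matrix. This preserves the law of each network. It yields $P=OA$ and $P'=O'A'$ with
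$$\mathbb EA^\top A=\mathbb EA'^\top A'=I,\qquad \mathbb EA^\top A'=(1-\epsilon)I .$$

*Step 3: assembly.* Put $B=aY$, $B'=a'^2Y'$, $U_\parallel=O^\top U$ and $U_\perp=(I-\Pi)U$, and define $U'_\parallel,U'_\perp$ in the same way. Then
$$d_B(Y_+,Y'_+)^2\le\|AB-A'B'+U_\parallel-U'_\parallel\|^2+d_B(U_\perp,U'_\perp)^2 .$$
By (B.1) and Lemma A.1, the last term has expectation $\lesssim\|Y-Y'\|^2/n+R^2/n^2$. Next,
$$\mathbb E\|AB-A'B'\|^2=\|B-B'\|^2+2\epsilon\langle B,B'\rangle\le(1+1/n)\|Y-Y'\|^2+CR^2/n^2 .$$
Finally, $\mathbb EA^\top U_\parallel=\mathbb EP^\top U=0$. Hence
$$\big|\mathbb E\langle AB-A'B',U_\parallel\rangle\big|=\big|\mathbb E\langle(A-A')B',U_\parallel\rangle\big|\lesssim\sqrt\epsilon\,R/n\lesssim R^2/n^2 .$$
The cross term with $U'_\parallel$ is treated identically, and $\mathbb E\|U_\parallel-U'_\parallel\|^2\lesssim R^2/n^2$. ∎

**Proposition B.2** (Low Rank Coupling). *Let $\operatorname{rank}Q\le R\le\sqrt n$ and $N=2^jn$. Let $Y,Y'$ be $Q$-projected networks of widths $n,N$, and put $\Delta_\ell=d_B(Y_\ell,Y'_{\ell N/n})$ for $\ell\le Tn$. There is a coupling with*
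$$\|\Delta_\ell\|_{L^2}\le\Delta_0+CR\|Y_0\|/\sqrt n .$$
*If $\Delta_0=0$, then also $\|\max_\ell\Delta_\ell\|_{L^{3/2}}\lesssim R\|Y_0\|/\sqrt n$.*

*Proof.* Suppose first that $\Delta_0=0$. For $N=2n$, iterate Lemma B.1 and apply Lemma A.2 to $(1+C/n)^{-\ell}\Delta_\ell^2$. For general $N$, glue these couplings along the widths $n,2n,\dots,N$. The errors form a geometric series.

If $\Delta_0>0$, add one more coupling. Align $Y_0$ with $Y_0'$, and run both at width $N$ with the same weights. By Lemma A.5 this adds at most $\Delta_0$. ∎

## Appendix C. Proof of Proposition 2.2 (Spectral Tails)

We construct subspaces that are common to all inputs. It then suffices to bound the mean squared distance to them for a single input with $|X_0^\alpha|=1$. Write $u=X_\ell^\alpha$.

### C.1 The Tail of the Features

Pad the inputs with zeros so that $X_0$ has at least $n$ rows. For $r\le n$ let $E^r=P_{0,\ell}\operatorname{span}(e_1,\dots,e_r)$, and for $r>n$ let $E^r=\mathbb R^n$. Put
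$$y_r=\operatorname{dist}(u,E^r)^2,\qquad y_r^0=\operatorname{dist}(P_{0,\ell}X^\alpha_0,E^r)^2 .$$

**Lemma C.1.** *For $r\ge2$ there is $y_r^1\ge0$ with $y_r\le2y_r^0+y_r^1$, such that*
$$\|y_r^0\|_{L^p}\le e^{-rt/2}\ \text{ for integers }1\le p\le r/2,\qquad \|y_r^1\|_{L^p}\le C_p\frac{\log r}r\ \text{ for all }p\ge1 .$$

*Proof.* We may assume $r<n$. Consider the squared distance from a vector to an $r$-dimensional subspace. Applying one linear layer to both multiplies it by an independent $\chi^2_{n-r}/n$; this is the classical computation behind [19]. The first bound follows from
$$\mathbb E(\chi^2_{n-r}/n)^p=\prod_{i=0}^{p-1}\Big(1-\frac{r-2i}n\Big)\le e^{-pr/(2n)}\qquad(p\le r/2).$$

Let $j=\lceil2n\log r/r\rceil$. If $\ell\le j$, take $y_r^1=2|u-P_{0,\ell}X_0^\alpha|^2$ and use (A.2). Otherwise put $v=P_{\ell-j,\ell}X^\alpha_{\ell-j}$, and take $y_r^1=2|u-v|^2+2\operatorname{dist}(v,E^r)^2$. The first term is controlled by (A.2). For $r\ge2p$, the second has $L^p$ norm $\lesssim e^{-rj/(2n)}\le1/r$. For $r<2p$, the moment bound (A.1) suffices. ∎

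Taking $p=1$ and summing over the inputs proves (2.3).

### C.2 The Tail of the Nonlinear Features

Truncation by Hermite degree is used in [11, 12]. We also weight the coordinates, as in sparse polynomial approximation (see, for example, [20]).

Let $h_j$ be the coefficients of $|x|$ in the orthonormal Hermite basis $(H_j)$. Then $\sum_jh_j^2\rho^j=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$, whose second derivative is $\frac2\pi(1-\rho^2)^{-1/2}$. It follows that
$$\sum_{j>k}h_j^2\asymp(1+k)^{-3/2}\qquad(k\ge0). \tag{C.1}$$

Choose orthonormal coordinates adapted to $E^1\subset E^2\subset\cdots$, and put $\hat u=u/|u|$. Summing over multi-indices $\gamma$, we have
$$|\langle g,u\rangle|=|u|\sum_jh_j\sum_{|\gamma|=j}\sqrt{j!/\gamma!}\;\hat u^\gamma H_\gamma(g).$$
The squared coefficient of $H_\gamma$ is thus $|u|^2h_j^2$ times a multinomial probability. It is the probability that $j$ independent draws $I_1,\dots,I_j$ from $(\hat u_i^2)_i$ have counts $\gamma$.

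Let $L$ be large and put $\lambda=tL$. Define
$$(r,\omega)=\begin{cases}(\lceil L/\lambda\rceil,\ \lambda^{-1/2}),&\lambda\le1,\\ (\lceil L\lambda^{-1/8}\rceil,\ \lambda^{-3/4}),&\lambda>1,\end{cases}\qquad k=L/\omega .$$
Since $\lambda\le TL$, in both cases
$$r\gtrsim L^{7/8},\qquad \frac k{rt}\le L,\qquad \frac{k\log r}r\lesssim L^{7/8}\log L,\qquad k^{-3/2}=L^{-3/2}f(\lambda)\gtrsim L^{-3}. \tag{C.2}$$

Set $q(i)=0$ for $i\le r$, and $q(i)=q$ for $2^{q-1}r<i\le2^qr$ with $q\ge1$. For a constant $C_1$ chosen below, let
$$\mathcal A=\Big\{\gamma:\ \sum_i(\omega+q(i))\gamma_i\le C_1L\Big\}.$$

*The size of $\mathcal A$.* We have $|\mathcal A|\le e^{C_1L}\prod_i(1-e^{-\omega-q(i)})^{-1}$. Since $\sum_q(2/e)^q<\infty$,
$$\log|\mathcal A|\le C_1L-r\log(1-e^{-\omega})+Cre^{-\omega}\le C_0L .$$
The last step uses that $\lambda^{-1}e^{-\lambda^{-1/2}}$ is bounded on $(0,1]$, and that $\lambda^{-1/8}(1+\log\lambda)$ is bounded on $[1,\infty)$.

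*The mass outside $\mathcal A$.* By (C.1) and (A.1), the degrees $j>k\min(1,|u|^2)$ have expected mass
$$\lesssim k^{-3/2}\,\mathbb E(|u|^2+|u|^{-1})\lesssim k^{-3/2}.$$
The remaining degrees satisfy $j\omega\le L$. For these, averaging over the draws with $u$ fixed gives
$$\mathbb E\exp\Big(\tfrac12\sum_{s\le j}q(I_s)\Big)\le\Big(1+\frac S{|u|^2}\Big)^j\le e^{kS},\qquad S:=\sum_{q\ge1}e^{q/2}y_{2^{q-1}r}.$$

Lemma C.1 gives a splitting $S\le S^0+S^1$. Because $e^{1/2}<2$, we have $\|S^0\|_{L^p}\le C/(rt)$ for integers $p\le r/2$, with $C$ independent of $p$. We also have $\|S^1\|_{L^{50}}\lesssim\log r/r$. Apply Markov's inequality with exponents $\lfloor r/2\rfloor$ and $50$, and use (C.2). This gives an absolute constant $C_2$ such that
$$\mathbb P(kS>C_2L)\lesssim L^{-6}.$$

Take $C_1=2C_2+3$. On the event $kS\le C_2L$, Chernoff's bound shows that the counts fall outside $\mathcal A$ with probability at most $e^{-L}$. By Cauchy–Schwarz, the complementary event contributes expected mass $\lesssim L^{-3}$.

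The total expected mass outside $\mathcal A$ is therefore $\lesssim L^{-3/2}f(tL)$. Given a large target rank $R$, take $L=\log R/C_0$. This proves (2.4) at rank $R$. For bounded ranks, (2.4) is trivial. ∎

## Appendix D. Proof of Theorem 3.1 (Uniform Covariance SDE)

Let $N=2^jn$. Write $X(t)$ and $X'(t)$ for the features of the networks of widths $n$ and $N$, at layers $tn$ and $tN$. It suffices to construct couplings such that, uniformly in $N$,
$$\mathbb E\max_{\ell\le d}\|V^n_\ell-V^N_{\ell N/n}\|+\big\|d_B(X(d/n),X'(d/n))\big\|_{L^2}\lesssim\varepsilon . \tag{D.1}$$
Indeed, fix $n$ and the dataset, and let $N\to\infty$. By Theorem 2.1 the joint laws are tight, and every limit point couples the network to $V$. The bounds pass to the limit by lower semicontinuity. We then couple the two conditional Gaussian outputs optimally.

By Lemma A.1(2), Lemma A.3 and Hölder's inequality, an $L^{3/2}$ bound on a maximum of Bures distances gives an $L^1$ bound on the corresponding maximum of Gram distances. We use this in each of the three cases below.

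### D.1 The Polynomial Rates

If $m\le\sqrt n$, Proposition B.2 with $Q=I$ gives the rate $m/\sqrt n$. Otherwise this term is not the minimum.

For the second rate, we may assume that $\delta:=3n^{-1/(2n_{\rm in}+2)}\le1$. Keep the length of each input, and move its direction to a $\delta$-net of the sphere of size $R\le(3/\delta)^{n_{\rm in}}$. By Lemmas A.5 and A.2, this costs $O(\delta)$ at each width. By homogeneity, the network on the moved inputs is a projected network with $\operatorname{rank}Q\le R$. Since $R/\sqrt n\le\delta$, Proposition B.2 completes this case.

### D.2 The Uniform Rate

Put
$$L=\log n,\qquad R=\lfloor n^{1/4}\rfloor,\qquad \eta=\lceil nL^{-8}\rceil/n .$$
Divide time into blocks with endpoints $t_i=\min(i\eta,d/n)$, for $0\le i\le I=\lceil d/(n\eta)\rceil$.

**Lemma D.1** (First Block). *The weights of the first block can be coupled so that $\mathbb E\,d_B(X(\eta),X'(\eta))^2\lesssim\eta$.*

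*Proof.* By (A.2), it suffices to treat the linear networks with the same weights. At width $n$ the linear features are $BW_0X_0$, where $B=P_{1,\eta n}/\sqrt n$. Let $\sigma$ be the sequence of singular values of $B$. Then $BW_0X_0\cong\operatorname{diag}(\sigma)GX_0$, where $G$ is standard Gaussian and independent of $\sigma$. Using the same $G$ at both widths bounds the mean squared Bures distance by $\mathbb E|\sigma-\sigma'|^2$. This no longer involves the data.

Let $\hat\sigma$ be the sequence of singular values of $B\widehat G/\sqrt R$, where $\widehat G$ is an independent $n\times R$ Gaussian matrix. This product is the feature matrix of a linear network on the data $I_R/\sqrt R$. Proposition B.2 with $c_\pm=0$, together with Lemma A.1(2), gives $\mathcal W_2(\hat\sigma,\hat\sigma')^2\lesssim R^2/n\lesssim\eta$.

Next let $r=\lceil\eta^{-2}\rceil$. Split $B^\top$ into its best rank $r$ approximation and a remainder. Apply Lemma A.4, with $R$ samples, to the first part. This gives
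$$\mathbb E|\sigma-\hat\sigma|^2\le\mathbb E\,d_B\big(B^\top,\widehat G^\top B^\top/\sqrt R\big)^2\lesssim r^2/R+\mathbb E\,\tau_r(B)\lesssim\eta .$$
The last step is (2.3) for the linear network on the data $I_n/\sqrt n$. The same bound holds at width $N$, so $\mathcal W_2(\sigma,\sigma')^2\lesssim\eta$. ∎

**Lemma D.2** (Continuity in Depth). *At either width, for layer times $t\le s\le t+\eta$ and $r\ge1$,*
$$\mathbb E\,d_B(X(s),X(t))^2\lesssim r\eta+\mathbb E\,\tau_r(X(t)).$$

*Proof.* By (A.2), we may replace $X(s)$ by the linear image $PX(t)$ at cost $O(\eta)$. Split $X(t)$ into its best rank $r$ approximation and a remainder. The map $P$ preserves the mean squared norm of the remainder. Restrict $P$ to the range of the first part. In any orthonormal basis of that range, the entries of $P^\top P-I$ have conditional second moments $O(\eta)$, by (A.3) for linear networks. Now apply Lemma A.1(3). ∎

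*The coupling.* Couple the first block by Lemma D.1. Introduce auxiliary features with $Y(t_1)=X(t_1)$ and $Y'(t_1)=X'(t_1)$.

At each time $t_i$ with $1\le i<I$, let $Q_i$ be the projection onto the span of the top $R$ right singular vectors of the four families
$$X(t_i),\qquad X'(t_i),\qquad\Psi(X(t_i)),\qquad\Psi(X'(t_i)).$$
Its rank is at most $4R\le\sqrt n$. Through the next block, run $Q_i$-projected networks from $Y(t_i)Q_i$ and $Y'(t_i)Q_i$. Couple their weights by Proposition B.2, conditionally on the joint past $\mathcal G_i$.

Drive $X$ and $X'$ with the weights of $Y$ and $Y'$, respectively. Given $\mathcal G_i$, each network's new weights are independent standard Gaussians. Hence $X$ and $X'$ have the correct laws.

*Comparing $Y$ with $Y'$.* Let $\Delta_i=d_B(Y(t_i),Y'(t_i))$. Squaring the bound of Proposition B.2 gives
$$\mathbb E[\Delta_{i+1}^2\mid\mathcal G_i]\le\Delta_i^2+Cn^{-1/4}\big(\|Y(t_i)\|^2+\|Y'(t_i)\|^2\big).$$
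Thus Lemma A.2 applies to $(\Delta_i^2)_{i\ge1}$, with $A\lesssim\eta+In^{-1/4}\lesssim\eta$.

*Comparing $X$ with $Y$.* Let $D_i=\|X(t_i)-Y(t_i)\|^2$, so that $D_1=0$. By orthogonality,
$$\|X(t_i)-Y(t_i)Q_i\|^2\le D_i+\tau_R(X(t_i)).$$
For $s$ in the block, Lemma A.1(1) gives
$$\|\Psi(X(s))Q_i^\perp\|^2\le2\tau_R(\Psi(X(t_i)))+2d_B(X(s),X(t_i))^2 .$$
Combine these bounds with Lemmas A.5 and D.2, taking $r=\lceil\eta^{-1/2}\rceil$. Then Lemma A.2 applies to $(D_i)$, with
$$A\lesssim\sum_{i=1}^{I-1}\Big[\mathbb E\,\tau_R(X(t_i))+\eta\big(r\eta+\mathbb E\,\tau_r(X(t_i))\big)+\eta\,\mathbb E\,\tau_R(\Psi(X(t_i)))\Big].$$

By (2.3), the first terms sum to $O(n^{-1/5})$, and the second terms sum to $O(r\eta+\log r/r)=O(L^{-4}\log L)$. Since $f$ is decreasing, (2.4) bounds the sum of the third terms by a multiple of
$$L^{-3/2}\int_0^\infty f(tL)\,dt\lesssim L^{-5/2}.$$
The comparison of $X'$ with $Y'$ is identical.

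*Conclusion.* The triangle inequality now gives
$$\big\|d_B(X(t_I),X'(t_I))\big\|_{L^2}+\Big\|\max_id_B(X(t_i),X'(t_i))\Big\|_{L^{3/2}}\lesssim L^{-5/4}.$$
By (A.3), the largest oscillation of either Gram matrix within a block has expectation $\lesssim(I\eta^2)^{1/4}\lesssim L^{-2}$. This proves (D.1). ∎

## Appendix E. Proofs for the Lower Bounds

### E.1 Proof of Theorem 3.2 (Many Inputs)

Assume $\delta\le1$, and note that $V_0^{\alpha\alpha}=1/m$. Let $z'$ be the output at width $N=2^jn$ and depth $d'=dN/n$. By Theorem 3.1, $\mathcal W_2(z',Z)\to0$ as $N\to\infty$. It therefore suffices to bound $\mathcal W_2(z_{\rm out},z')$ from below for all large $N$. In Steps 1 and 2, the symbols $a,b,X,V$ refer to width $N$.

*Step 1: a test vector.* Let $S_\ell$ be diagonal matrices of independent uniform signs, and consider
$$X_{\ell+1}=\big(aW_\ell X_\ell+bS_\ell|W_\ell X_\ell|\big)/\sqrt N .$$
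This is $S_\ell$ times an ordinary layer with Gaussian weights $S_\ell W_\ell$. The laws of the Gram process and of the output are therefore unchanged, and we use this representation.

Put $v_{d'}=w$ and $v_\ell=aW_\ell^\top v_{\ell+1}/\sqrt N$. Telescoping gives
$$z'^\top=v_0^\top X_0+\frac b{\sqrt N}\sum_{\ell<d'}v_{\ell+1}^\top S_\ell|W_\ell X_\ell| .$$
Given all the Gaussian weights, this sum is a martingale in the signs. Also, $v_{\ell+1}$ is independent of $(W_\ell,X_\ell)$. Its coordinates have variance $a^{2(d'-\ell-1)}\asymp1$ and bounded fourth moments.

Let $k=\lceil2048\log n\rceil$. Let $\psi_{\ell,i}\in\mathbb R^m$ be the part of $\Psi(X_\ell)$ of Hermite degree above $k$, evaluated at row $i$ of $W_\ell$. Define
$$\zeta=\frac b{\sqrt N}\sum_{\ell<N/k}\sum_{i\le N}(S_\ell)_{ii}\,v_{\ell+1,i}\,\psi_{\ell,i},\qquad M=\frac{b^2}N\sum_{\ell<N/k}\sum_{i\le N}v_{\ell+1,i}^2\,\psi_{\ell,i}\psi_{\ell,i}^\top .$$
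Orthogonality of martingale increments and of Hermite degrees, together with (C.1), gives
$$\mathbb E\langle z',\zeta\rangle=\mathbb E|\zeta|^2=:\sigma^2\asymp\frac1k\sum_{j>k}h_j^2\asymp(\log n)^{-5/2}. \tag{E.1}$$
Integrating out the signs layer by layer, and using $\cosh x\le e^{x^2/2}$, gives
$$\mathbb E\exp\big(\langle y,\zeta\rangle-\tfrac12y^\top My\big)\le1\qquad\text{for every fixed }y\in\mathbb R^m. \tag{E.2}$$

*Step 2: $M$ is small.* Given $X_\ell$, the mean $K_\ell$ of $\psi_{\ell,i}\psi_{\ell,i}^\top$ has entries
$$K_\ell^{\alpha\beta}=|X_\ell^\alpha||X_\ell^\beta|\sum_{j>k}h_j^2(\rho_\ell^{\alpha\beta})^j .$$
The rows are conditionally independent, so replacing each $\psi_{\ell,i}\psi_{\ell,i}^\top$ by $K_\ell$ changes $M$ by $O_k(N^{-1/2})$ in $L^2$. Moreover,
$$\|K_\ell\|_{\rm op}\le\max_\alpha V_\ell^{\alpha\alpha}+\Big(\sum_{\alpha\ne\beta}V_\ell^{\alpha\alpha}V_\ell^{\beta\beta}|\rho_\ell^{\alpha\beta}|^{2k}\Big)^{1/2}.$$
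By (A.1) with $p\ge8/\delta$, the first term has $L^2$ norm at most $C_pm^{1/p-1}\le C_pn^{-3-\delta/2}$.

For the second term, recall that (2.2) has bounded drift and diffusion coefficient at most one. For $|\rho|$ to move from at most $1/2$ to $3/4$ by time $1/k$, its martingale part must reach $1/8$ in absolute value. This has probability at most $2e^{-k/128}$. Theorem 2.1 therefore gives
$$\limsup_{N\to\infty}\max_{\ell<N/k}\mathbb E|\rho_\ell^{\alpha\beta}|^{4k}\le(3/4)^{4k}+2e^{-k/128}\lesssim n^{-16}.$$
By Cauchy–Schwarz, the second term has $L^2$ norm $\lesssim n^{-4}$ for large $N$. Consequently, for large $N$,
$$\big\|\,\|M\|_{\rm op}\big\|_{L^2}\le C_\delta\,n^{-3-\delta/2}. \tag{E.3}$$

*Step 3: counting information.* Take any coupling of $z_{\rm out}$ and $z'$, and extend it to the underlying weights and signs. Let $\mathbf W$ be the vector of the $O(n^3)$ weights at width $n$. Put $\varrho=1-n^{-3}$ and
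$$\widetilde{\mathbf W}=\varrho\mathbf W+\sqrt{1-\varrho^2}\,\mathbf W^\circ ,$$
where $\mathbf W^\circ$ is standard Gaussian and independent of everything else. Let $\tilde z$ be the output with weights $\widetilde{\mathbf W}$.

By the parity argument of Lemma A.5, each layer increases the mean squared distance between these two networks by at most $2(1-\varrho)$. Hence $\|\tilde z-z_{\rm out}\|_{L^2}\lesssim1/n$. By data processing, the mutual information satisfies
$$\mathcal I:=I(\tilde z;(\zeta,M))\le I(\widetilde{\mathbf W};\mathbf W)\lesssim n^3\log n .$$

As in [21], we use the Donsker–Varadhan inequality
$$\mathbb E_{\rm joint}\Phi\le\mathcal I+\log\mathbb E_{\rm product}\,e^\Phi .$$
Take $\Phi=s\langle\tilde z,\zeta\rangle-\frac{s^2}2\tilde z^\top M\tilde z$, use (E.2), and optimize over $s>0$. Together with (E.3) and $\mathbb E|\tilde z|^4\lesssim1$, this gives
$$\mathbb E\langle\tilde z,\zeta\rangle\le\big(2\,\mathcal I\;\mathbb E[\,|\tilde z|^2\|M\|_{\rm op}]\big)^{1/2}\le C_\delta\,n^{-\delta/5}.$$
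Finally, by (E.1),
$$\sigma^2=\mathbb E\langle z'-\tilde z,\zeta\rangle+\mathbb E\langle\tilde z,\zeta\rangle\le\sigma\big(\|z'-z_{\rm out}\|_{L^2}+C/n\big)+C_\delta n^{-\delta/5}.$$
Thus $\|z'-z_{\rm out}\|_{L^2}\ge\sigma/2\gtrsim(\log n)^{-5/4}$ for large $n$. ∎

### E.2 Proof of Proposition 3.3 (Two Inputs)

Let $\mathcal L$ be the generator of the SDE, and let $\mathcal D$ be its drift part. Choose a smooth function $\phi$, compactly supported in the positive definite cone, that equals $V^{12}$ near $V_0$. Then $\mathcal D\phi(V_0)>0$. By continuity there is $t_0\in(0,1/T]$ with
$$J:=\int_0^{t_0}\mathbb E\,\mathcal D\phi(V_t)\,dt>0 .$$

The conditional mean of $V^n_{\ell+1}-V^n_\ell$ is exactly $c/n$ times the drift of the SDE. Its conditional covariance is $1/n$ times the diffusion matrix, up to $O(n^{-2})$, because the terms linear in $b$ vanish by parity. Its mixed moments of orders three and four are $O(n^{-2})$. All these errors carry polynomial factors in $\operatorname{tr}V^n_\ell$, which (A.1) controls. Taylor's theorem gives
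$$\mathbb E\big[\phi(V^n_{\ell+1})-\phi(V^n_\ell)\big]=\tfrac1n\,\mathbb E\big[\mathcal L\phi+(c-1)\mathcal D\phi\big](V^n_\ell)+O(n^{-2}).$$

Put $d_0=\lfloor t_0n\rfloor$, and consider the path functional
$$\Phi(v)=\phi(v_{d_0})-\phi(v_0)-\frac1n\sum_{\ell<d_0}\mathcal L\phi(v_\ell).$$
It is Lipschitz for the maximum norm, uniformly in $n$. For the sampled SDE, two applications of Dynkin's formula show that its mean is $O(1/n)$. For the network, its mean is $(c-1)(J+o(1))+O(1/n)$.

Since $c-1=-(c_++c_-)/\sqrt n+O(1/n)$ and $c_++c_-\ne0$, the two means differ by at least a constant multiple of $n^{-1/2}$. The Lipschitz bound on $\Phi$ gives the claim for every coupling. ∎
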